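\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\TEXP}{\textup{\textsc{2ExpTime}}}
\newcommand{\Cont}{\mathsf{Cont}((\mathbb{G},\mathbb{CQ}))}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\con}{\mathit{con}}
\newcommand{\can}{\mathit{can}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\Next}{\mathrm{Next}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\Has}{\mathrm{Has}}

\title{Containment for Guarded Ontology-Mediated Queries\\ by Gluing Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barcel\'o, Berger and Pieris proved that containment is \TEXP-complete for ontology-mediated queries (OMQs) that consist of guarded tuple-generating dependencies (tgds) and a conjunctive query. Their upper bound unravels databases, encodes them as trees, and runs two-way alternating automata on the encodings. We give an elementary proof based on one observation: two models that agree on certain small subqueries over their common elements can be glued by taking their union. Containment is then decided by a fixpoint computation with two rules. The only outside result used for the upper bound is the universality of the chase. Constants, answer variables, multi-atom heads and frontier-guarded tgds need no separate treatment. We also include a short proof of the lower bound, for constant-free tgds over unary and binary predicates.
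\end{abstract}

\section{Introduction}

\noindent\textbf{Motivation and goals.}
An \emph{ontology-mediated query} (OMQ) $Q=(\bS,\Sigma,q)$ combines a data schema $\bS$, an ontology $\Sigma$ and a query $q$. On an $\bS$-database $D$ it returns those answers to $q$ that follow logically from $D$ and $\Sigma$. The \emph{containment} problem asks whether, on every database, each answer to $Q_1$ is also an answer to $Q_2$. Barcel\'o, Berger and Pieris~\cite{BBP} studied this problem for ontologies given by tuple-generating dependencies (tgds). Their central theorem says that it is \TEXP-complete for guarded tgds and conjunctive queries (CQs), and that hardness holds for fixed arity and constant-free tgds. Our goal is a proof of this theorem that is short enough to be given in full. We do not revisit their results on other classes of tgds.

\medskip\noindent\textbf{The context.}
One can rewrite both OMQs into Datalog~\cite{BBtC,GRS} and apply containment tests for guarded Datalog~\cite{BKR}, but the rewritings are too large for this to give the optimal bound. The proof in~\cite{BBP} therefore works with the OMQs themselves, building on the treatment of Horn description logics in~\cite{BHLW}. It has three stages. Guarded unravelling and compactness show that a counterexample can be taken to be tree-like. Such databases are then encoded as labeled trees. Finally, squid decompositions and derivation trees are used to build two-way alternating parity automata that evaluate the OMQs on the encodings. The last stage also calls on the complexity of query answering under guarded tgds~\cite{CGK}. The later procedure in~\cite{BDFLP} likewise relies on tree-like databases and alternating automata.

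\medskip\noindent\textbf{Our contributions.}
We replace these stages by an argument about unions of models.

\smallskip\noindent\underline{\emph{The upper bound.}}
The \emph{type} of a small set of elements in a model lists the true subqueries, of the CQ and of the tgds, that have parameters in that set. Models that have the same type on their intersection can be glued. For each type $t$ of $Q_2$ we ask which subqueries of $Q_1$ can be entailed by a database that lies inside a model of type $t$. By gluing, one database entails all of them at once. Hence a single set $F(t)$ per type is enough, and these sets are the least solution of two closure rules. Containment can be read off from them. We never encode a database or restrict its shape, and we use neither automata nor any earlier result on guarded query answering. The argument applies unchanged to frontier-guarded tgds, for which the bound is also known~\cite{BBP,BBLP}.

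\smallskip\noindent\underline{\emph{The lower bound.}}
In~\cite{BBP}, hardness is imported from~\cite{BHLW}. To make the whole theorem checkable here, we give a direct reduction from alternating Turing machines.

\medskip\noindent\textbf{Discussion of related techniques.}
The ingredients have precedents. Recording subqueries in order to amalgamate structures goes back to Cherlin, Shelah and Shi~\cite{CSS} and to Hubi\v{c}ka and Ne\v{s}et\v{r}il~\cite{HN}. Our map $F$ resembles the \emph{recolourings} used for containment in the logic MMSNP~\cite{FV,MS}. The closest work of this kind is by Barsukov, Pinsker and Rydval~\cite{BPR}, who combine amalgamation, recolourings and structural Ramsey theory to place containment for guarded monotone SNP in \textsc{2NExpTime}. Since tgds have no disjunction, we can compute a least such map and need no Ramsey theory. Proposition~\ref{pro:local} is a semantic counterpart of the Datalog rewritings of B\'ar\'any, Benedikt and ten Cate~\cite{BBtC}. Proposition~\ref{pro:types} is type elimination in the style of Pratt~\cite{Pratt}, and summarizing Datalog derivations by partial query matches is familiar from~\cite{CV}. The layout of the hardness proof, including the comparison of address bits by paths of a fixed length, follows~\cite{BMS,Lutz,BBS,BHLW}. What we contribute is the direct proof for OMQs obtained by combining these ideas.

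\medskip\noindent\textbf{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:basics} introduces types and gluing. Section~\ref{sec:guarded} states the theorem and proves the upper bound. Section~\ref{sec:concl} concludes. The lower bound is proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Databases and conjunctive queries.}
Atoms are built from predicates, constants and variables, and a \emph{fact} is an atom without variables. A \emph{schema} is a finite set of predicates, with arities written in unary. An \emph{$\bS$-database} is a finite set of facts over the schema $\bS$. An \emph{instance} $I$ is a countable set of facts. It comes with a countable domain $\dom(I)$ that includes the constants of these facts and may include others. The union of instances unites both facts and domains. We treat labeled nulls as fresh constants, and take the supply of constants to be uncountable so that fresh ones always exist. These conventions do not affect certain answers.

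We read a finite set $\varphi$ of atoms as a Boolean CQ, and identify a fact $\alpha$ with $\{\alpha\}$. A \emph{match} of $\varphi$ in $I$ is a map $h$ from the variables of $\varphi$ to constants such that $h(\varphi)\subseteq I$. We write $I\models\varphi$ if a match exists. A CQ $q(\bar x)$ is a finite set of atoms together with a tuple $\bar x$ of distinct variables occurring in it. Substituting constants $\bar a$ for $\bar x$ gives the Boolean CQ $q(\bar a)$.

\medskip\noindent\textbf{Tgds and the chase procedure.}
A \emph{tgd} has the form $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$. Its \emph{body} $\varphi$ and \emph{head} $\psi$ are finite sets of atoms, which may contain constants, and its \emph{frontier} $\bar x$ lists the variables they share. An instance $I$ satisfies it if $I\models\varphi(\bar a,\bar y)$ implies $I\models\psi(\bar a,\bar z)$ for all $\bar a$. A \emph{model} of a finite set $\Sigma$ of tgds is an instance that satisfies all of them. A tgd is \emph{guarded} (resp., \emph{frontier-guarded}) if its body is empty or has an atom that contains all body variables (resp., all frontier variables). Guarded tgds are frontier-guarded.

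Let $T$ be a finite set of Boolean CQs, for example a database. We write $T\models_\Sigma\varphi$, and say that $T$ \emph{entails} $\varphi$, if every model of $\Sigma$ that satisfies all members of $T$ satisfies $\varphi$. The instance $\can(T)$ is the union of the members of $T$ after their variables have been replaced by fresh constants, separately for each member. Chasing $\can(T)$ gives the following standard fact, valid for arbitrary tgds.

\begin{fact}[Universality of the chase~\cite{FKMP,CGK}]\label{fact:chase}
For all $\Sigma$ and $T$ as above and every finite set $A$ of constants, there is a model $M$ of $\Sigma$ such that, for each Boolean CQ $\varphi$ with constants in $A$, we have $M\models\varphi$ iff $T\models_\Sigma\varphi$.
\end{fact}

\noindent\textbf{Ontology-mediated queries.}
An OMQ is a triple $Q=(\bS,\Sigma,q(\bar x))$, where $\Sigma$ and $q$ may use predicates inside and outside the schema $\bS$. For an $\bS$-database $D$, let $Q(D)=\{\bar a\mid D\models_\Sigma q(\bar a)\}$. The language $(\mathbb{G},\mathbb{CQ})$ consists of the OMQs whose tgds are guarded. We study the following problem.

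\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM}: & $\Cont$\\
{\small INPUT}: & $Q_i=(\bS,\Sigma_i,q_i(\bar x))\in(\mathbb{G},\mathbb{CQ})$, for $i=1,2$.\\
{\small QUESTION}: & Is $Q_1\subseteq Q_2$, i.e., $Q_1(D)\subseteq Q_2(D)$ for all $\bS$-databases $D$?
\end{tabular}}
\end{center}

\section{Types and Gluing: The Basics}\label{sec:basics}

Fix $Q_1$ and $Q_2$, and assume only that their tgds are frontier-guarded. Let $C$ be the set of constants that occur in them. \emph{From now on, every domain and every set of constants called $A$, $B$, $E$ or $X$ includes $C$.} A \emph{renaming} is a permutation of the constants that fixes each element of $C$. Renamings preserve models and entailment. Until Section~\ref{sec:propagate}, $Q=(\bS,\Sigma,q)$ denotes either of the two OMQs, and ``model'' means model of $\Sigma$.

\subsection{Pieces and Types}

The \emph{patterns} of $Q$ are the CQ $q$, the bodies and heads of the tgds in $\Sigma$, and one atom $R(x_1,\dots,x_r)$ with distinct variables for each $R\in\bS$. Let $k\geq1$ be the largest number of variables in a pattern of $Q_1$ or $Q_2$. A \emph{bag} is a set that consists of $C$ and exactly $k$ further constants.

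\begin{definition}
A \emph{piece} of $Q$ is a Boolean CQ obtained from a subset of a pattern of $Q$ by replacing some of the variables with constants.
\end{definition}

Pieces are closed under taking subsets, replacing variables by constants, and renaming. Every $\bS$-fact is a piece. For a piece or fact $\varphi$, let $\con(\varphi)$ consist of $C$ and the constants of $\varphi$, and say that $\varphi$ is \emph{over} $A$ if $\con(\varphi)\subseteq A$. A piece has at most $k$ constants outside $C$. So if it is over a set $E$ that includes a bag, then it is over some bag $B\subseteq E$. For a set $T$ of pieces, $T|_A$ is the set of its members that are over $A$. We say that $T$ and $T'$ \emph{agree on} $A$ if $T|_A=T'|_A$.

\begin{definition}
Let $\tp_I(A)$ be the set of pieces over $A$ that hold in the instance $I$. For finite $A$, a \emph{type over $A$} is a set of the form $\tp_M(A)$, where $M$ is a model. We then say that $M$ \emph{realizes} the type, and we always include $A$ in $\dom(M)$.
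\end{definition}

By Fact~\ref{fact:chase}, the pieces over a finite set $A$ that are entailed by a set $T$ of pieces over $A$ form a type. It is clearly the least type that includes $T$. In particular, \emph{$T$ is a type iff it contains every piece over $A$ that it entails.}

A set $T$ of pieces over $A$ \emph{respects} $\Sigma$ if $\varphi(\bar a,\bar y)\in T$ implies $\psi(\bar a,\bar z)\in T$, for each tgd $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ in $\Sigma$ and each tuple $\bar a$ over $A$. If $M$ is a model, then $\tp_M(A)$ respects $\Sigma$ for every $A$. The following converse is the only place where guards are used.

\begin{lemma}\label{lem:guard}
Let $I$ be an instance and $\mathcal A$ a non-empty family of sets of constants. If every fact of $I$ is over some $A\in\mathcal A$, and $\tp_I(A)$ respects $\Sigma$ for every $A\in\mathcal A$, then $I$ is a model.
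\end{lemma}

\begin{proof}
Suppose that $I\models\varphi(\bar a,\bar y)$ for a tgd as above. Either $\bar a$ is empty or, by the guard, its constants occur together in a fact of $I$. So $\bar a$ is over some $A\in\mathcal A$. Then $\tp_I(A)$ contains $\varphi(\bar a,\bar y)$, and hence also $\psi(\bar a,\bar z)$.
\end{proof}

\subsection{Gluing Models}

\begin{lemma}[Gluing]\label{lem:glue}
Let $I$ and $J$ be instances, and let $A=\dom(I)\cap\dom(J)$.
\begin{enumerate}
\item If $\tp_J(A)\subseteq\tp_I(A)$, then $I\cup J$ and $I$ satisfy the same pieces over $\dom(I)$.
\item If $\tp_J(A)=\tp_I(A)$ and both $I$ and $J$ are models, then $I\cup J$ is a model.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $h$ be a match in $I\cup J$ of a piece $\varphi$ over $\dom(I)$. Obtain $\varphi'$ from $\varphi$ by replacing each variable $x$ such that $h(x)\in\dom(I)$ with $h(x)$. The atoms of $\varphi'$ that $h$ sends into $I$ have no variables left, so they are facts of $I$. The other atoms form a piece that $h$ sends into $J$. Its constants lie in both domains, so it belongs to $\tp_J(A)$ and therefore holds in $I$. Thus $I\models\varphi'$, and so $I\models\varphi$.

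(2) Apply (1) in both directions, and then Lemma~\ref{lem:guard} with $\mathcal A=\{\dom(I),\dom(J)\}$.
\end{proof}

\section{Guardedness}\label{sec:guarded}

We can now prove the theorem of Barcel\'o, Berger and Pieris.

\begin{theorem}\label{the:main}
$\Cont$ is \TEXP-complete. The upper bound also holds for frontier-guarded tgds. The lower bound holds even for constant-free tgds and CQs over unary and binary predicates.
\end{theorem}

For the lower bound, $Q_1$ checks that a database describes an accepting computation of an alternating machine, and $Q_2$ detects a configuration that has been copied incorrectly. The details are in the appendix. This section proves the upper bound.

\medskip\noindent\textbf{A first glimpse.}
A counterexample to containment consists of a model $M$ of $\Sigma_2$ in which $q_2(\bar a)$ is false, and a database $D\subseteq M$ such that $D\models_{\Sigma_1}q_1(\bar a)$. We search for one in three steps:
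\begin{enumerate}
\item Show that entailment can be carried out one bag at a time.
\item Compute the types over a bag.
\item Carry out the entailment for $Q_1$ on the types of $Q_2$, in place of the bags of an unknown database.
\end{enumerate}

\subsection{Local-to-Global Property}

\begin{proposition}\label{pro:local}
Let $E$ be a finite set that includes a bag, and let $T$ be a set of pieces over $E$. If $T|_B$ is a type over $B$ for every bag $B\subseteq E$, then $T$ is a type over $E$.
\end{proposition}

\begin{proof}
For each bag $B\subseteq E$, choose a model $M_B$ that realizes $T|_B$. After renaming, we may assume that $\dom(M_B)\cap E=B$ and that the domains are pairwise disjoint outside $E$. Let $M$ be the union of these models.

We first show that $\tp_M(E)=T$. Each member of $T$ is over some bag $B\subseteq E$, so it holds in $M$. Conversely, let $h$ be a match in $M$ of a piece $\varphi$ over $E$. Obtain $\varphi'$ by replacing each variable $x$ such that $h(x)\in E$ with $h(x)$, and let $B_0\subseteq E$ be a bag that includes $\con(\varphi')$. Partition $\varphi'$ into sets $\varphi_B$ with $h(\varphi_B)\subseteq M_B$. Each $\varphi_B$ is a piece over $B$ that holds in $M_B$. Hence it is in $T$, and, being over $B_0$, it holds in $M_{B_0}$. Different parts share no variable, since $h$ sends the remaining variables outside $E$. So $\varphi'$, and with it $\varphi$, holds in $M_{B_0}$. Thus $\varphi\in T$.

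It remains to show that $M$ is a model. Fix $B$, let $J$ be the union of the other chosen models, and let $A=\dom(M_B)\cap\dom(J)\subseteq B$. Then $\tp_J(A)\subseteq\tp_M(A)=T|_A=\tp_{M_B}(A)$. By Lemma~\ref{lem:glue}(1), $M$ and $M_B$ satisfy the same pieces over $\dom(M_B)$. Now apply Lemma~\ref{lem:guard} to the family of the sets $\dom(M_B)$.
\end{proof}

\subsection{Computing the Types}

Fix a bag $X$. Let $N$ be the size of the input, $m$ the largest number of atoms in a pattern, and $p$ the total number of pieces of $Q_1$ and $Q_2$ over $X$. Such a piece is given by a pattern, a subset of its atoms, and a partial map from its variables to $X$. Hence
\begin{equation}\label{eq:p}
p\ \leq\ 2^m\cdot N^{O(k)},
\end{equation}
which is exponential in $N$.

\begin{proposition}\label{pro:types}
The set of all types over $X$ can be computed in time $2^{O(p)}\cdot(pN)^{O(k)}$.
\end{proposition}

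\begin{proof}
Call a set $t$ of pieces over $X$ a \emph{candidate} if it respects $\Sigma$ and $\tp_{\can(t)}(X)=t$. A candidate $t'$ \emph{witnesses} $\varphi\in t$ if it agrees with $t$ on $\con(\varphi)$ and contains $h(\varphi)$ for some map $h$ from the variables of $\varphi$ to $X$. Start with all candidates, and repeatedly delete any candidate that contains a piece with no remaining witness. There are at most $2^p$ sets to consider, and $\can(t)$ has at most $|X|+kp$ constants, so exhaustive search meets the time bound. We claim that the survivors are exactly the types.

\smallskip\emph{Every type survives.}
Let $t=\tp_M(X)$ for a model $M$. It respects $\Sigma$, and $\can(t)$ maps homomorphically to $M$ fixing $X$, so $t$ is a candidate. Let $\varphi\in t$ have the match $h$ in $M$. The piece $h(\varphi)$ is over some bag $B$. Take a renaming $\sigma$ that fixes $\con(\varphi)$ pointwise and maps $B$ onto $X$. Then the type $\tp_{\sigma(M)}(X)$ witnesses $\varphi\in t$. As types are witnessed by types, none is ever deleted.

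\smallskip\emph{Every survivor $t$ is a type.}
We build instances $I_0\subseteq I_1\subseteq\cdots$ and mark some of their bags. Each marked bag $B$ gets a label $t_B$, which is a renamed survivor, and we maintain $\tp_{I_j}(B)=t_B$. Start with $I_0=\can(t)$, where $X$ is marked and $t_X=t$.

A step treats a marked bag $B$ and a piece $\varphi\in t_B$. By renaming a surviving witness, we get a bag $B'$ with $B'\cap\dom(I_j)=\con(\varphi)$ and a renamed survivor $t'$ over $B'$. This $t'$ agrees with $t_B$ on $\con(\varphi)$ and contains some $h(\varphi)$ without variables. Put $I_{j+1}=I_j\cup\can(t')$, and mark $B'$ with label $t'$. The domains of $I_j$ and $\can(t')$ meet in $\con(\varphi)$, and the two instances satisfy the same pieces over this set. So Lemma~\ref{lem:glue}(1), used in both directions, maintains the invariant. We treat the pairs $(B,\varphi)$ in order of creation, so that each is treated eventually.

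Let $M$ consist of those facts of $\bigcup_j I_j$ that are over a marked bag. For a marked $B$, we have $\tp_M(B)\subseteq t_B$ because every match lies in some $I_j$. We have $t_B\subseteq\tp_M(B)$ because every pair $(B,\varphi)$ was treated. All labels respect $\Sigma$, so $M$ is a model by Lemma~\ref{lem:guard}. It realizes $t$.
\end{proof}

\subsection{Propagating along Types}\label{sec:propagate}

Let $\T_i$ be the set of types over $X$ for $Q_i$. We assign to each $t\in\T_2$ a set $F(t)$ of pieces of $Q_1$ over $X$. Initially, $F(t)$ is the set of $\bS$-facts in $t$. We then apply the following rules until nothing changes.
\begin{enumerate}
\item[(R1)] Replace $F(t)$ by the least member of $\T_1$ that includes it. In other words, add all pieces of $Q_1$ over $X$ that $F(t)$ entails under $\Sigma_1$.
\item[(R2)] If $\varphi\in F(t')$, and $t$ and $t'$ agree on $\con(\varphi)$, then add $\varphi$ to $F(t)$.
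\end{enumerate}
The next two lemmas give the meaning of the resulting sets.

\begin{lemma}[Soundness]\label{lem:sound}
For each $t\in\T_2$ there are a model $M_t$ of $\Sigma_2$ that realizes $t$ and an $\bS$-database $D_t\subseteq M_t$ such that $D_t\models_{\Sigma_1}\varphi$ for all $\varphi\in F(t)$.
\end{lemma}

\begin{proof}
We show that this holds throughout the computation. Initially, take any $M_t$ that realizes $t$, and $D_t=F(t)$. Rule (R1) needs no change. For (R2), take a copy $(D',M')$ of $(D_{t'},M_{t'})$ in which all constants outside $\con(\varphi)$ are renamed to fresh ones. Then $D'\models_{\Sigma_1}\varphi$. The domains of $M_t$ and $M'$ meet in $\con(\varphi)$, where $t$ and $t'$ agree. By Lemma~\ref{lem:glue} for $Q_2$, the union $M_t\cup M'$ is a model of $\Sigma_2$ that realizes $t$. Replace $(D_t,M_t)$ by $(D_t\cup D',M_t\cup M')$.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
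Let $M$ be a model of $\Sigma_2$ that realizes $t\in\T_2$, and let $D\subseteq M$ be an $\bS$-database. Then $F(t)$ contains every piece $\varphi$ of $Q_1$ over $X$ such that $D\models_{\Sigma_1}\varphi$.
\end{lemma}

\begin{proof}
For a renaming $\sigma$, let $t_\sigma\in\T_2$ be the type over $X$ realized by $\sigma(M)$. Let $E$ consist of $X$ and the constants of $D$. Define $T$ as the set of pieces $\psi$ of $Q_1$ over $E$ such that
\[
\sigma(\psi)\in F(t_\sigma)\quad\text{for every renaming $\sigma$ for which $\sigma(\psi)$ is over $X$.}
\]
By the initialization of $F$, we have $D\subseteq T$.

We claim that $T|_B$ is a type for $Q_1$, for every bag $B\subseteq E$. Let $\psi$ be a piece over $B$ with $T|_B\models_{\Sigma_1}\psi$, and let $\sigma(\psi)$ be over $X$. Choose a renaming $\rho$ that coincides with $\sigma$ on $\con(\psi)$ and maps $B$ onto $X$. By the definition of $T$, we have $\rho(T|_B)\subseteq F(t_\rho)$, so (R1) gives $\rho(\psi)\in F(t_\rho)$. Since $\rho$ and $\sigma$ coincide on $\con(\psi)$, we have $\rho(\psi)=\sigma(\psi)$, and $t_\rho$ and $t_\sigma$ agree on $\con(\sigma(\psi))$. So (R2) gives $\sigma(\psi)\in F(t_\sigma)$. Hence $\psi\in T$, which proves the claim.

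By Proposition~\ref{pro:local} for $Q_1$, the set $T$ is a type over $E$. It includes $D$, so it contains $\varphi$. Taking $\sigma$ to be the identity gives $\varphi\in F(t)$.
\end{proof}

\begin{proposition}\label{pro:criterion}
The following are equivalent:
\begin{enumerate}
\item $Q_1\subseteq Q_2$.
\item For all $t\in\T_2$ and $\bar a\in X^{|\bar x|}$, if $q_1(\bar a)\in F(t)$ then $q_2(\bar a)\in t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $q_1(\bar a)\in F(t)$ and $q_2(\bar a)\notin t$. In Lemma~\ref{lem:sound} we then have $\bar a\in Q_1(D_t)$, while the model $M_t$ shows that $\bar a\notin Q_2(D_t)$.

Conversely, let $\bar a\in Q_1(D)\setminus Q_2(D)$. As $|\bar x|\leq k$, we may rename $D$ and $\bar a$ so that $\bar a$ is over $X$. Some model $M\supseteq D$ of $\Sigma_2$ falsifies $q_2(\bar a)$. Let $t\in\T_2$ be the type that it realizes. Then $q_2(\bar a)\notin t$, and $q_1(\bar a)\in F(t)$ by Lemma~\ref{lem:complete}.
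\end{proof}

The algorithm computes $\T_1$ and $\T_2$ by Proposition~\ref{pro:types}, computes $F$, and tests condition~(2). At most $p\cdot2^p$ rule applications change $F$, and each can be found in time polynomial in $2^p$ and $N$. The total time is $2^{O(p)}\cdot(pN)^{O(k)}$, which is doubly exponential in $N$ by~\eqref{eq:p}. This proves the upper bound of Theorem~\ref{the:main}.

\medskip\noindent\textbf{A refined bound.}
It is observed in~\cite{BBP} that only the CQs and the arity contribute to the second exponent. We recover this for guarded tgds with single-atom heads, the normal form used in that proof. Let $w$ be the maximum arity and $\ell$ the maximum number of atoms in $q_1$ and $q_2$. Consider a tgd with guard $\gamma$, variables $\bar v$ in the body, and further body atoms $\alpha_1,\dots,\alpha_j$, where $j\geq2$. Using new predicates, replace it by
\[
\gamma,\alpha_1\to P_1(\bar v),\qquad P_{i-1}(\bar v),\alpha_i\to P_i(\bar v)\quad(1<i\leq j),
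\]
and a tgd with body $P_j(\bar v)$ and the original head. This preserves the answers and does not raise the arity. Now $m\leq\ell+2$ and $k\leq w(\ell+1)$, so by~\eqref{eq:p} the running time is $2^{N^{O(w(\ell+1))}}$.

\section{Conclusions}\label{sec:concl}

Containment of guarded OMQs can be decided by computing the types of both queries and closing one table under two rules. The gluing lemma drives each step of the correctness proof. It would be interesting to know whether the same table also leads to an elementary proof of the optimal bound for first-order rewritability, which is obtained in~\cite{BBLP} with cost automata.

\appendix
\section*{APPENDIX}
\subsection*{Proof of the Lower Bound in Theorem~\ref{the:main}}

We use the fact that \TEXP\ equals alternating exponential space~\cite{CKS}. Fix a one-tape alternating machine $\mathcal M$ that decides a \TEXP-complete language in exponential space. Its states are accepting, rejecting, existential or universal, and in the last two cases there are two moves, a first and a second. Given an input $u$, we construct in polynomial time Boolean OMQs such that $\mathcal M$ accepts $u$ iff $Q_1\not\subseteq Q_2$. This suffices, since \TEXP\ is closed under complement.

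\subsubsection*{Configurations}

Code a tape cell, together with the state if the head is there, by a block of bits that contains exactly one $1$. The block length is a fixed power of two. For some $n\geq1$ polynomial in $|u|$, configurations become words in $\{0,1\}^{2^n}$, all with the same number of $1$s. Hence, for configurations $v$ and $w$:
\begin{equation}\label{eq:code}
\text{if no position holds $0$ in $w$ and $1$ in $v$, then $v=w$.}
\end{equation}

A set $K\subseteq\{1,2\}$ \emph{suffices} for $w$ if $w$ is accepting and $K=\emptyset$, or $w$ is existential and $|K|=1$, or $w$ is universal and $K=\{1,2\}$. Inductively, $w$ is \emph{winning} if, for some $K$ that suffices for $w$ and all $j\in K$, the $j$-th successor of $w$ exists and is winning. The machine accepts $u$ iff the initial configuration is winning. We declare the initial configuration to be the $0$-th successor of every configuration.

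For $i\in\{0,1,2\}$ and $K\subseteq\{1,2\}$, let $P_{i,K}$ be the set of pairs $(v,w)$ of configurations such that $w$ is the $i$-th successor of $v$ and $K$ suffices for $w$. A finite automaton that reads two words of length $2^n$ in parallel can test membership. It checks the block format, that each word has exactly one head, and the state of $w$. It also compares windows of three cells or, for $i=0$, compares $w$ with the padded input. So we can build in polynomial time one nondeterministic word automaton, with states $s_{i,K}$ and $f$, in which a pair of words of length $2^n$ leads from $s_{i,K}$ to $f$ iff it is in $P_{i,K}$.

\subsubsection*{Data Schema $\bS$}

The schema has binary predicates $E_0,E_1,\Next$ and unary predicates $A_0,A_1,B_0,B_1$. An \emph{$\alpha$-path}, for $\alpha=b_1\cdots b_\ell\in\{0,1\}^\ell$, is a directed path whose $i$-th edge is an $E_{b_i}$-fact. Let $v,w\in\{0,1\}^{2^\ell}$, with positions indexed by $\{0,1\}^\ell$ in lexicographic order. A constant $c$ \emph{carries} $(v,w)$ in a database if, for each $\alpha\in\{0,1\}^\ell$, some $\alpha$-path from $c$ ends in a constant labeled $A_{v[\alpha]}$ and $B_{w[\alpha]}$.

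A \emph{mismatch} consists of a fact $\Next(c,d)$ and, for one $\alpha\in\{0,1\}^n$, an $\alpha$-path from $c$ that ends in $B_0$ and an $\alpha$-path from $d$ that ends in $A_1$.

\subsubsection*{The Query $Q_1$}

Let $q_1=\exists x\,\Win_0(x)$. The set $\Sigma_1$ consists of the following tgds, for all automaton states $s,r,s'$, all bits $a,b$, and $0\leq\ell<n$:
\begin{align*}
A_a(x),\,B_b(x)&\to R^0_{s,s'}(x)&&\text{if the letter $(a,b)$ leads from $s$ to $s'$},\\
E_b(x,y),\,R^\ell_{s,s'}(y)&\to R^{\ell,b}_{s,s'}(x),\\
R^{\ell,0}_{s,r}(x),\,R^{\ell,1}_{r,s'}(x)&\to R^{\ell+1}_{s,s'}(x),\\
R^n_{s_{i,K},f}(x),\,\textstyle\bigwedge_{j\in K}\Has_j(x)&\to\Win_i(x)&&\text{for $i\in\{0,1,2\}$ and $K\subseteq\{1,2\}$},\\
\Next(x,y),\,\Win_j(y)&\to\Has_j(x)&&\text{for $j\in\{1,2\}$}.
\end{align*}
By induction on $\ell$, the fact $R^\ell_{s,s'}(c)$ is derived iff $c$ carries a pair of words of length $2^\ell$ that leads from $s$ to $s'$.

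\subsubsection*{The Query $Q_2$}

The set $\Sigma_2$ consists of the following tgds, for $b\in\{0,1\}$:
\begin{align*}
E_b(x,y)&\to E(x,y),\,L(x,y),\,L(y,x), & E_0(x,y)&\to G(y,y),\,H(y,x),\\
\Next(x,y)&\to L(x,y),\,L(y,x), & E_1(x,y)&\to G(y,x),\,H(y,y).
\end{align*}
The Boolean CQ $q_2$ has the atoms $\Next(x_0,y_0)$, $B_0(x_n)$ and $A_1(y_n)$ and, for $1\leq i\leq n$,
\[
E(x_{i-1},x_i),\quad E(y_{i-1},y_i),\quad G(x_i,z_i),\quad H(y_i,z'_i),\quad L^{2i}(z_i,z'_i).
\]
Here $L^{2i}(z_i,z'_i)$ abbreviates an $L$-path of length $2i$ with new inner variables. All tgds in $\Sigma_1$ and $\Sigma_2$ are guarded, no constants occur, and all predicates are unary or binary.

\begin{lemma}\label{lem:mismatch}
Every $\bS$-database with a mismatch satisfies $Q_2$. The converse holds if the binary facts of the database form a rooted tree, with edges directed away from the root and one fact per edge.
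\end{lemma}

\begin{proof}
Given a mismatch, map the $x_i$ and the $y_i$ along its two paths. If the $i$-th bit of $\alpha$ is $0$, map $(z_i,z'_i)$ like $(x_i,y_{i-1})$. Otherwise, map it like $(x_{i-1},y_i)$. In both cases the $G$- and $H$-atoms hold, and the walk through the $\Next$-fact has length $2i$.

Conversely, suppose that the database is a tree, and consider a match of $q_2$ in its closure under $\Sigma_2$. Let $x_0$ have depth $\delta$, and let the unique edges into $x_i$ and $y_i$ be an $E_a$-fact and an $E_b$-fact. Then $z_i$ has depth $\delta+i-a$ and $z'_i$ has depth $\delta+i+b$. Each $L$-step changes the depth by one, and the two are joined by a walk of even length. So $a+b$ is even, that is, $a=b$. As this holds for every $i$, the match gives a mismatch.
\end{proof}

\subsubsection*{Correctness}

Suppose that $\mathcal M$ accepts $u$, and take a finite accepting computation tree. Consider a node with configuration $w$, reached as the $i$-th successor of $v$; at the root, take $i=0$ and $v=w$. Represent it by a new complete binary $E_0/E_1$-tree of depth $n$ whose leaf at address $\alpha$ has exactly the labels $A_{v[\alpha]}$ and $B_{w[\alpha]}$. Link the root of this tree by $\Next$ to the roots that represent the node's children. By induction from the leaves of the computation, $\Sigma_1$ derives $\Win_i$ at the root representing this node. So the database satisfies $Q_1$. It is a tree without a mismatch, so it does not satisfy $Q_2$ by Lemma~\ref{lem:mismatch}.

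Conversely, let $D$ satisfy $Q_1$ but not $Q_2$. By Lemma~\ref{lem:mismatch}, it has no mismatch. We show by induction on derivations that, whenever $\Win_i(c)$ is derived, $c$ carries a pair $(v,w)$ of configurations in which $w$ is winning and is the $i$-th successor of $v$. The tgd that derives $\Win_i(c)$ gives a pair $(v,w)\in P_{i,K}$ carried by $c$. For each $j\in K$ it also gives a constant $d$ such that $\Next(c,d)\in D$ and $\Win_j(d)$ was derived earlier. By the induction hypothesis, $d$ carries a pair $(v',w')$ in which $w'$ is winning and is the $j$-th successor of $v'$. As there is no mismatch, \eqref{eq:code} gives $v'=w$. Hence $w$ is winning, which completes the induction. Since some fact $\Win_0(c)$ is derived, the initial configuration is winning, and $\mathcal M$ accepts $u$. \qed

\end{document}
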